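# The Largest Barrier Update Admitting an Invariant Neighborhood in Full-Newton Step Interior-Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Geng, Zhang and Zhu solve the special weighted linear complementarity problem by full-Newton steps derived from a kernel function with a linear growth term. We ask how large a barrier update such a direction permits when the proximity measure may be chosen freely, and which direction permits the largest. Call an update $\theta$ admissible if some bounded neighborhood of the path, defined through the scaled complementarity products, is preserved by one iteration on every instance. For equal weights and an explicit class of kernels $\psi$, the supremum of the admissible updates is $(2\rho(\psi)+o(1))/\sqrt n$, where $\rho(\psi)$ is given by a one-variable formula. The constant $2\rho(\psi)$ is about $1.135$ for the linear growth kernel and $1.227$ for the logarithmic kernel. Over all directions determined by the scaled products, with equal weights and $n\ge7$, the largest admissible update is exactly $1-\lambda^2$, where $0<\lambda<1$ and $\lambda+\lambda^{-1}=1+\sqrt{n/(n-1)}$. Darvay's direction attains it, which halves the classical full-step iteration bound for linear programming from a central starting point. We also prove iteration bounds for unequal weights. The optimality statements concern invariant neighborhoods, not runs on a single instance.

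**Key words:** interior-point algorithm; weighted linear complementarity problem; full-Newton step; kernel function; invariant neighborhood

**CLC number:** O221

## 0 Introduction

Among the interior-point methods (IPMs) that followed Karmarkar's algorithm [1] for linear programming (LP), the full-Newton step method of Roos, Terlaky and Vial [2] is especially simple. It multiplies the barrier parameter by $1-\theta$ and takes one undamped step. Its analysis exhibits a neighborhood of the central path that this operation preserves. The choice $\theta=1/\sqrt{2n}$ gives the classical bound of $\sqrt{2n}\log((x^0)^Ts^0/\varepsilon)$ iterations. Optimizing the radius in the sharpest one-step estimate of Ref. [2] raises $\theta\sqrt n$ to about $1.16$ for large $n$. We know of no larger proved constant for a full-step method with a fixed update.

Many other search directions are available, through kernel functions [3,4] or algebraically equivalent transformations [5-7]. Darvay [5] obtained $\theta=1/(2\sqrt n)$ for the square-root transformation, and Darvay, Papp and Takács [6] obtained $\theta=1/(27\sqrt n)$ for another one. These values depend on the proximity measure and the estimates used, so they do not tell us which direction is better. Exact worst-case analyses of a single Newton step are known for self-concordant minimization [8,9], but they do not address this comparison.

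The weighted linear complementarity problem (wLCP) was introduced by Potra [10]. It is closely related to the target-following framework of Jansen *et al* [11], and Asadi *et al* [12] gave a full-Newton step method for its monotone case. Geng, Zhang and Zhu [13] treated the special wLCP with the linear growth kernel $2(t-1)-2\log t$. They measure proximity by $\|v-e\|$ instead of by the length of their direction. Once the direction and the measure are chosen separately, it is natural to ask what a direction can achieve with the best possible measure.

This paper answers that question as follows.

- For equal weights and $n\ge7$, we find the exact largest update that admits an invariant neighborhood, over all directions determined by the scaled products (Theorem 1). It equals $\sqrt{2/n}+O(1/n)$. It is attained by Darvay's direction with a ball in the measure $\|v-e\|$. From a central starting point it gives $\lceil\sqrt{n/2}\,\log((x^0)^Ts^0/\varepsilon)\rceil$ iterations for LP.
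- For each kernel in a class containing the linear growth and logarithmic kernels, we find the corresponding limit asymptotically (Theorem 2). For unequal weights, $n$ is replaced by the ratio of the total weight to the least weight. The limit is sharp when the least weight occurs sufficiently often.
- For these kernels and positive weights, we derive an iteration bound along the path of Ref. [13] (Theorem 3).

Section 1 describes the algorithm and defines admissible updates. Section 2 contains the lemmas, and Section 3 proves the theorems. Section 4 evaluates the constants, and Section 5 concludes.

## 1 Full-Newton Step Primal-Dual Interior-Point Algorithm

Let $A\in\mathbb R^{m\times n}$ have full row rank, with $1\le m<n$. Given $b$, $c$ and $\omega\ge0$, the special wLCP is

$$Ax=b,\qquad A^Ty+s=c,\qquad xs=\omega,\qquad x,s\ge0. \tag{1}$$

Operations on vectors are componentwise. The all-one vector is $e$, the unit vectors are $e_j$, and $\|\cdot\|$ is the Euclidean norm. A point is strictly feasible if it satisfies the linear equations and $x,s>0$. Given such a point $(x^0,y^0,s^0)$, Ref. [13] follows the targets

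$$\omega(t)=t\,x^0s^0+(1-t)\omega .$$

For $\omega=0$, problem (1) is LP, and replacing $t$ by $(1-\theta)t$ multiplies the target by $1-\theta$.

For a current target $w>0$, put

$$v=\sqrt{\frac{xs}{w}},\qquad \pi=\frac{w}{\min w},\qquad \nu(w)=\sum_{i=1}^n\pi_i .$$

Thus $\pi\ge e$ and $\nu(w)\ge n$, with equality for equal weights.

A *direction rule* is any map $H$ from a subset of $\mathbb R^n_{++}$ to $\mathbb R^n$. It need not be continuous or act componentwise. Its search direction is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=2wvH(v). \tag{2}$$

With $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$, the last equation reads $d_x+d_s=2H(v)$. The full step is $(x^+,y^+,s^+)=(x,y,s)+(\Delta x,\Delta y,\Delta s)$.

A kernel $\psi$ defines the rule $H(v)=-\psi'(v)/2$. The rule of Ref. [13] is $H(v)=v^{-1}-e$, and Darvay's rule is $H(v)=e-v$.

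**Definition 1** Fix $H$ and $w$. A number $\theta\in(0,1)$ is *admissible* if the domain of $H$ contains a bounded set $\mathcal N\ni e$ with the following property. For every $(A,b,c)$ and every strictly feasible point with $v\in\mathcal N$, the full step is strictly feasible and

$$\sqrt{\frac{x^+s^+}{(1-\theta)w}}\in\mathcal N .$$

We call $\mathcal N$ an *invariant neighborhood*.

Lemma 1 below shows that this property is unchanged when $w$ is multiplied by a positive scalar. It can therefore be applied at every iteration.

**Definition 2** The class $\mathcal K$ consists of the functions $\psi\in C^3(\xi,\infty)$, where $0\le\xi<1$, such that

$$\psi'(1)=0,\qquad \psi''(1)=2,\qquad \psi''>0,\qquad \psi'''\le0,$$

and

$$2(t-1)\psi''(t)\ge\psi'(t)\qquad(1\le t\le\sqrt2). \tag{3}$$

**Note 1** The other conditions give $\psi'(t)\le2(t-1)$, so (3) holds whenever $\psi''(\sqrt2)\ge1$. Hence $\mathcal K$ contains the linear growth kernel, the logarithmic kernel $(t^2-1)/2-\log t$, and the function $(t-1)^2$ that gives Darvay's rule. It also contains the kernel of the direction in Ref. [6], for which $\xi=1/2$ and $\psi''(t)=1+(2t-1)^{-2}$.

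For $\psi\in\mathcal K$, define

$$h(t)=-\tfrac12\psi'(t),\qquad g(t)=t+h(t),\qquad f_j(t)=h\big(g^{[j]}(t)\big)^2,\qquad F=\sum_{j\ge0}f_j,$$

where $g^{[j]}$ is the $j$-th iterate of $g$ and $g^{[0]}(t)=t$. The constant that governs the kernel is the positive number $\rho(\psi)$ with

$$\rho(\psi)^2=\sup_{\xi<t<1}\big[1-t^2-F(t)\big]. \tag{4}$$

**Note 2** Formula (4) can be read as a budget. A step of squared length $1-t^2$ can push one coordinate of $v$ from $1$ down to $t$. Restoring that coordinate adds $F(t)$ to the squared lengths of later steps. The difference remains available for moving the target.

**Note 3** System (2) gives $\sum_iw_i(d_x)_i(d_s)_i=0$. Ref. [13] uses the unweighted identity $d_x^Td_s=0$, which holds for equal weights but not in general. This is why $\nu(w)$ appears below in place of $n$. We use no estimate from Ref. [13].

> **Algorithm 1: Full-Newton step IPM with prescribed targets**
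>
> **Input:** accuracy $\varepsilon>0$; a rule $H$; a strictly feasible $(x^0,y^0,s^0)$; positive targets $w^0=x^0s^0,w^1,w^2,\dots$
>
> Set $(x,y,s):=(x^0,y^0,s^0)$ and $k:=0$.
>
> **while** $\|xs-\omega\|>\varepsilon$ **do**
>
> 1. Set $k:=k+1$ and solve (2) with $w=w^k$.
> 2. Set $(x,y,s):=(x,y,s)+(\Delta x,\Delta y,\Delta s)$.
>
> **end**

## 2 Analysis of the Algorithm

We first describe all possible outcomes of a step. The identities in the following lemma are standard [2,5,11]. Its converse lets us prove sharpness.

**Lemma 1** Let $H=H(v)$ and $z=(d_x-d_s)/2$. Then

$$\sum_i\pi_iz_i^2=\sum_i\pi_iH_i^2,\qquad \frac{x^+s^+}{w}=(v+H)^2-z^2. \tag{5}$$

The step is strictly feasible if and only if $v+H>|z|$. Conversely, given $v$, $w$ and $H$, every $z$ satisfying the first equation in (5) occurs for some $(A,b,c)$ and some strictly feasible point.

**Proof** We have $d_x=H+z$, $d_s=H-z$ and $\Delta x\Delta s=w\,d_xd_s$. Thus the first equation is $\Delta x^T\Delta s=0$. The second equation and the feasibility criterion follow from

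$$x^+=\frac xv(v+H+z),\qquad s^+=\frac sv(v+H-z).$$

For the converse, take $x=s=\sqrt w\,v$, $\Delta x=\sqrt w(H+z)$ and $\Delta s=\sqrt w(H-z)$. The last two vectors are orthogonal. Choose $A$ so that its kernel contains $\Delta x$ and is orthogonal to $\Delta s$, and put $b=Ax$, $y=0$, $c=s$. Then (2) holds for a suitable $\Delta y$. ∎

In Lemmas 2-5, $\psi\in\mathcal K$ and $H(v)=h(v)$.

**Lemma 2** The following statements hold.

(i) The function $g$ is convex, $g\ge1$, and $g(t)<t$ for $t>1$. The functions $g$ and $f_j$ are nonincreasing on $(\xi,1]$ and nondecreasing on $[1,\infty)$.

(ii) On each compact interval $I\subset(\xi,\infty)$ there are constants $C>0$ and $\kappa\in(0,1)$ such that

$$C^{-1}(t-1)^2\le f_0(t)\le C(t-1)^2,\qquad g(t)-1\le Cf_0(t),\qquad f_j(t)\le C\kappa^jf_0(t).$$

In particular, $F$ is finite and the supremum in (4) is positive.

(iii) If $t_0\in(\xi,1)$ and $F(t_0)<1-t_0^2$, then

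$$f_j(t)\le f_j(t_0)\,\frac{1-t^2}{1-t_0^2}\qquad(t_0\le t\le1,\ j\ge0).$$

**Proof** (i) The function $h$ is convex and strictly decreasing, with $h(1)=0$ and $h'(1)=-1$. Hence $g$ is convex with $g(1)=1$ and $g'(1)=0$. All the assertions follow.

(ii) The quotient $h(t)/(t-1)$ extends continuously to $t=1$ and has no zero. Also $g(t)-1=O((t-1)^2)$. These facts give the first two estimates.

Let $\bar t>1$ bound $g$ on $I$. Convexity and $g(\bar t)<\bar t$ give $\kappa\in(0,1)$ with $g(t)-1\le\kappa(t-1)$ on $[1,\bar t]$. Since $|h(t)|\le t-1$ for $t\ge1$, we obtain $f_j\le\kappa^{2(j-1)}(g-1)^2$ on $I$ for $j\ge1$. This gives the third estimate. Finally, $F(t)=O((1-t)^2)$ near $1$, so $1-t^2-F(t)>0$ for $t$ slightly below $1$.

(iii) It suffices to show that $f_j(t)/(1-t^2)$ is nonincreasing on $[t_0,1)$. For $j=0$, this quotient is

$$h(t)\cdot\frac{h(t)}{1-t}\cdot\frac1{1+t}.$$

Each factor is nonnegative and nonincreasing, the second by convexity of $h$.

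For $j\ge1$, put $G=g^{[j]}$. By (i), $G$ is convex and nonincreasing on $[t_0,1]$, and $G(1)=1$. Its values there lie in $[1,\sqrt2)$, because

$$g(t_0)^2\le2\big(t_0^2+h(t_0)^2\big)<2.$$

By (3), the function $Q(r)=h(r)^2/(r-1)$, with $Q(1)=0$, is nondecreasing on $[1,\sqrt2]$. Therefore

$$\frac{f_j(t)}{1-t^2}=Q(G(t))\cdot\frac{G(t)-1}{1-t}\cdot\frac1{1+t}$$

is again a product of nonnegative nonincreasing factors. ∎

We now construct a neighborhood. Fix $\rho\in(0,\rho(\psi))$ and choose $t_0\in(\xi,1)$ such that

$$a:=1-t_0^2,\qquad \gamma:=a-F(t_0)-\rho^2>0 .$$

Choose $t_-\in(\xi,t_0)$ and $t_+>g(t_-)$, and let $I=[t_-,t_+]$. Then $t_1:=\max_Ig<t_+$. Define

$$E_j(v;w)=\sum_i\pi_if_j(v_i).$$

By Lemma 2(ii), there is $J\ge1$ with $f_{J+1}\le(\gamma/2)f_0$ on $I$. Set

$$B_{J+1}=\frac\gamma2,\qquad B_j=B_{j+1}+f_j(t_0)+\frac{\gamma}{2J+2}\quad(1\le j\le J),\qquad B_0=a .$$

The definition of $\gamma$ gives

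$$B_1+f_0(t_0)+\rho^2+\frac{\gamma}{2J+2}\le B_0. \tag{6}$$

The neighborhood is

$$\mathcal N(w)=\{v\in I^n:\ E_j(v;w)\le B_j\ \text{ for }0\le j\le J\}.$$

It is bounded and contains $e$. Its points also satisfy $E_{J+1}(v;w)\le B_{J+1}$. From here on, $C$ denotes positive constants that depend only on $\psi$, $\rho$ and the choices just made. They do not depend on $n$, $w$ or the instance.

**Lemma 3** If $v\in\mathcal N(w)$, then the full step is strictly feasible. The vector $u=\sqrt{x^+s^+/w}$ lies in $[t_0,t_1]^n$ and satisfies

$$E_j(u;w)\le E_{j+1}(v;w)+\frac{f_j(t_0)}{a}E_0(v;w)\qquad(j\ge0), \tag{7}$$

$$\sum_i\pi_i|u_i-1|\le C\,E_0(v;w). \tag{8}$$

**Proof** By (5), $z_i^2\le E_0(v;w)\le a<1$, while $g(v_i)\ge1$. So the step is strictly feasible, and $u_i^2=g(v_i)^2-z_i^2$ lies in $[t_0^2,t_1^2]$.

If $u_i\ge1$, then $u_i\le g(v_i)$ gives $f_j(u_i)\le f_{j+1}(v_i)$. If $u_i<1$, then $1-u_i^2\le z_i^2$, and Lemma 2(iii) gives $f_j(u_i)\le f_j(t_0)z_i^2/a$. Multiplying by $\pi_i$ and summing proves (7).

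In both cases $|u_i-1|\le z_i^2+g(v_i)-1$. Now (8) follows from (5) and Lemma 2(ii). ∎

The $\ell_1$ bound (8) makes the error of the step almost orthogonal to any change of target that is small in every coordinate. Their squared lengths therefore add, up to a small error.

**Lemma 4** There is $\eta>0$, depending only on $\psi$ and $\rho$, with the following property. Let $w^+>0$, $\pi^+=w^+/\min w^+$ and $\sigma=\sqrt{w/w^+}$. Suppose that

$$\|\sigma-e\|_\infty\le\eta,\qquad \sum_i\pi_i^+(\sigma_i-1)^2\le\rho^2. \tag{9}$$

If $v\in\mathcal N(w)$, then $\sqrt{x^+s^+/w^+}\in\mathcal N(w^+)$.

**Proof** The new scaled vector is $u\sigma$. Take $\eta\le1/2$ so small that $(1-\eta)t_0\ge t_-$ and $(1+\eta)t_1\le t_+$. Then $u\sigma\in I^n$, and

$$\pi_i^+\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\pi_i\le(1+C\eta)\pi_i .$$

Let $0\le j\le J$. The function $(t,r)\mapsto f_j(tr)-f_j(t)-f_j(r)$ vanishes when $t=1$ or $r=1$. Its mixed derivative is bounded by $C$ on $[t_0,t_1]\times[1-\eta,1+\eta]$. Hence

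$$f_j(u_i\sigma_i)\le f_j(u_i)+f_j(\sigma_i)+C\eta|u_i-1|.$$

We also have $f_j(u_i)\le C|u_i-1|$. Since $h'(1)=-1$ and $g'(1)=0$,

$$f_0(\sigma_i)\le(1+C\eta)(\sigma_i-1)^2,\qquad f_j(\sigma_i)\le C\eta(\sigma_i-1)^2\quad(1\le j\le J).$$

Multiply by $\pi_i^+$, sum, and use (8) and (9). This gives

$$E_0(u\sigma;w^+)\le E_0(u;w)+\rho^2+C\eta,$$

$$E_j(u\sigma;w^+)\le E_j(u;w)+C\eta\qquad(1\le j\le J).$$

By (7), $E_j(u;w)\le B_{j+1}+f_j(t_0)$. Decrease $\eta$ until $C\eta\le\gamma/(2J+2)$. The required inequalities then follow from (6) and the definition of $B_j$. ∎

The next recursion describes what happens when each step puts its whole error on a new coordinate.

**Lemma 5** Let $\rho'>\rho(\psi)$. For $k=1,2,\dots$, define

$$a_k=\rho'^2+\sum_{l=1}^{k-1}f_{k-1-l}(r_l),$$

and put $r_k=\sqrt{1-a_k}$ as long as $a_k<1-\xi^2$. Then $a_N\ge1-\xi^2$ for some finite $N$.

**Proof** Suppose not, and write $a_k=\rho'^2+\sum_{j=0}^{k-2}f_j(r_{k-1-j})$. If $r_1\ge\dots\ge r_k$, then termwise comparison using Lemma 2(i) gives $a_{k+1}\ge a_k$. So $r_k$ decreases to some $r_\infty\in[\xi,1)$.

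Let $t\in(r_\infty,1)$. For each fixed $j$, we have $f_j(r_{k-1-j})\ge f_j(t)$ for all large $k$. Therefore

$$1-r_\infty^2\ge\rho'^2+F(t)\ge\rho'^2-\rho(\psi)^2+1-t^2 .$$

Letting $t\downarrow r_\infty$ contradicts $\rho'>\rho(\psi)$. ∎

We turn to arbitrary direction rules. For real $\nu>1$, let $\lambda_\nu\in(0,1)$ solve

$$\lambda+\lambda^{-1}=1+\sqrt{\frac{\nu}{\nu-1}}. \tag{10}$$

Then $(\lambda+\lambda^{-1})(\lambda+\lambda^{-1}-2)=1/(\nu-1)$, that is,

$$(\nu-1)(1-\lambda)^2=\frac{\lambda^2}{1+\lambda^2}. \tag{11}$$

For $p\in\mathbb R^n_{++}$, let $R(p)$ be its least entry, and let $\beta(p)$ be the root mean square of the other $n-1$ entries. Define

$$\Phi(p)=\beta(p)-\lambda_n(1-\lambda_n)R(p).$$

This function is homogeneous of degree one, and $0<\Phi(p)\le\beta(p)$.

**Lemma 6** Let $H$ be any rule, $w>0$, and $v$ a point of the domain of $H$. There are an instance and a strictly feasible point with scaled vector $v$ such that either the full step is not strictly feasible, or

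$$\Phi\big(\sqrt{x^+s^+}\big)\ge\lambda_n\Phi\big(\sqrt{xs}\big).$$

**Proof** Put $\lambda=\lambda_n$, $p=\sqrt w\,v$ and $q=\sqrt w\,(v+H(v))$. Let $M=q_j$ be a least entry of $q$. By Lemma 1, some instance realizes $z=\|q-p\|e_j/\sqrt{w_j}$.

Suppose that the step is strictly feasible. Then $q>0$, and $p^+=\sqrt{x^+s^+}$ agrees with $q$ outside coordinate $j$. Write $R,\beta$ for the values at $p$, and $R_+,\beta_+$ for those at $p^+$. Then

$$R_+^2=M^2-\|q-p\|^2,\qquad \beta_+=\beta(q)\ge M .$$

Sorting two vectors in increasing order does not increase their distance. Applying the triangle inequality to the last $n-1$ sorted entries gives

$$\|q-p\|^2\ge(M-R)^2+(n-1)(\beta-\beta_+)^2 .$$

Thus $(n-1)(\beta-\beta_+)^2+R_+^2\le2MR-R^2\le2\beta_+R-R^2$. Equivalently,

$$\Big\|\big(\sqrt{n-1}\,(\beta-\beta_+),\ \beta_+-R,\ R_+\big)\Big\|\le\beta_+ .$$

Take the inner product with the unit vector $\big(\sqrt{1+\lambda^2},\lambda^2,\lambda\big)/(1+\lambda^2)$, and multiply by $(1-\lambda)(1+\lambda^2)$. By (11), the result is

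$$\lambda(\beta-\beta_+)+\lambda^2(1-\lambda)(\beta_+-R)+\lambda(1-\lambda)R_+\le(1-\lambda)(1+\lambda^2)\beta_+ .$$

This rearranges to $\lambda\Phi(p)\le\Phi(p^+)$. ∎

**Lemma 7** Let $\nu=\nu(w)\ge7$, $\lambda=\lambda_\nu$ and $\alpha=1-\lambda^2/(1+\lambda^2)^2$. For $H(v)=e-v$ and $\theta=1-\lambda^2$, the set

$$\mathcal B=\Big\{v>0:\ \sum_i\pi_i(v_i-1)^2\le\alpha\Big\}$$

is an invariant neighborhood.

**Proof** Let $v\in\mathcal B$. Here $v+H=e$ and $\sum_i\pi_iz_i^2\le\alpha<1$, so the step is strictly feasible. The new scaled vector is $v^+=\sqrt{e-z^2}/\lambda$. Hence

$$\lambda^2\sum_i\pi_i(v_i^+-1)^2=\sum_i\pi_i\varphi(z_i^2),\qquad \varphi(r)=\big(\lambda-\sqrt{1-r}\big)^2 .$$

The function $\varphi$ is convex on $[0,\alpha]$, with

$$\varphi(0)=(1-\lambda)^2,\qquad \varphi(\alpha)=\frac{\lambda^6}{(1+\lambda^2)^2}.$$

Since $\nu\ge7$, (10) gives $\lambda+\lambda^{-1}\le25/12$, so $\lambda\ge3/4$. Then $\lambda^3/(1+\lambda^2)\ge27/100>1-\lambda$, and therefore $\varphi(\alpha)\ge\varphi(0)$. Bounding $\varphi$ by its chord and using (11), we obtain

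$$\sum_i\pi_i\varphi(z_i^2)\le(\nu-1)\varphi(0)+\varphi(\alpha)=\frac{\lambda^2}{1+\lambda^2}+\frac{\lambda^6}{(1+\lambda^2)^2}=\lambda^2\alpha .$$

Thus $v^+\in\mathcal B$. ∎

For equal weights, $\mathcal B$ is a ball in the measure $\|v-e\|$ of Refs. [5,13]. Its radius tends to $\sqrt3/2$ as $n\to\infty$.

## 3 Largest Updates and Iteration Bounds

**Theorem 1** (i) For every direction rule and every $w>0$, each admissible $\theta$ satisfies $\theta\le1-\lambda_n^2$.

(ii) If $\nu=\nu(w)\ge7$, then $\theta=1-\lambda_\nu^2$ is admissible for Darvay's rule. Hence, for equal weights and $n\ge7$, the largest admissible update over all rules is exactly

$$\theta_n=1-\lambda_n^2=\sqrt{2/n}+O(1/n).$$

(iii) Let $\omega=0$, $\nu=\nu(x^0s^0)\ge7$ and $\varepsilon<(x^0)^Ts^0$. With Darvay's rule and $w^k=\lambda_\nu^{2k}x^0s^0$, Algorithm 1 stays strictly feasible and stops after at most

$$\left\lceil\sqrt{\frac\nu2}\,\log\frac{(x^0)^Ts^0}{\varepsilon}\right\rceil$$

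iterations.

**Proof** (i) Let $\mathcal N$ be an invariant neighborhood. The number $P=\sup_{v\in\mathcal N}\Phi(\sqrt w\,v)$ is finite and positive. By Lemma 6 and invariance, each $v\in\mathcal N$ has a successor $v^+\in\mathcal N$ with

$$\Phi(\sqrt w\,v^+)\ge\frac{\lambda_n}{\sqrt{1-\theta}}\,\Phi(\sqrt w\,v).$$

Thus $P\ge\lambda_nP/\sqrt{1-\theta}$, which is the assertion.

(ii) This follows from Lemma 7 and (i). The expansion follows from (11).

(iii) The step from $v=e$ is zero, so Lemma 7 applies from the start. By (5), the $k$-th iterate satisfies $xs\le w^k$. Therefore

$$\|xs\|\le x^Ts\le\lambda_\nu^{2k}(x^0)^Ts^0 .$$

It remains to show that $\log(1/\lambda_\nu)\ge1/\sqrt{2\nu}$. By (10), this is equivalent to

$$2\cosh\frac1{\sqrt{2\nu}}\le1+\Big(1-\frac1\nu\Big)^{-1/2}.$$

Expand both sides in powers of $1/\nu$. The constant terms agree. For $k\ge1$, the coefficient on the left is $2/((2k)!\,2^k)\le2^{-k}$, and the one on the right is $\binom{2k}{k}4^{-k}\ge2^{-k}$. ∎

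**Theorem 2** Let $\psi\in\mathcal K$ and $H(v)=-\psi'(v)/2$.

(i) For each $\rho\in(0,\rho(\psi))$ there is $\nu_0$ such that, whenever $\nu(w)\ge\nu_0$, every $\theta\in(0,2\rho/\sqrt{\nu(w)}\,]$ is admissible.

(ii) For each $\rho>\rho(\psi)$ there is $n_0$ such that, whenever at least $n_0$ entries of $w$ equal $\min w$, no $\theta\ge2\rho/\sqrt{\nu(w)}$ is admissible.

In particular, for equal weights the supremum of the admissible updates is $(2\rho(\psi)+o(1))/\sqrt n$ as $n\to\infty$.

**Proof** Write $\nu=\nu(w)$ and $\sigma=(1-\theta)^{-1/2}=1+\tau$. Then $\tau\ge\theta/2$, and $\tau=\theta/2+O(\theta^2)$ as $\theta\to0$.

(i) Apply Lemmas 3 and 4 with a number $\rho'\in(\rho,\rho(\psi))$ in place of $\rho$, and with $w^+=(1-\theta)w$. For large $\nu_0$ we have $\tau\le\eta$ and $\nu\tau^2\le\rho'^2$, so (9) holds. Since $\mathcal N(w^+)=\mathcal N(w)$, this set is invariant.

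(ii) Choose $\rho'\in(\rho(\psi),\rho)$, and take $a_k$, $r_k$ and $N$ from Lemma 5. Let $n_0\ge N$, and number the coordinates so that $\pi_1=\dots=\pi_N=1$.

Suppose that some $\theta\ge2\rho/\sqrt\nu$ has an invariant neighborhood $\mathcal N$. Then $\nu\tau^2\ge\rho^2$, and Theorem 1(i) gives $\tau\le\lambda_n^{-1}-1$. Thus $\tau\to0$ and $\nu\to\infty$ as $n_0\to\infty$, uniformly in $w$ and $\theta$. The terms $o(1)$ below refer to this limit.

The successor of $e$ is $v^1=\sigma e$. For $1\le k\le N$, let $v^{k+1}$ be the successor of $v^k$ given by

$$z=\sqrt{E_0(v^k;w)}\;e_k .$$

By Lemma 1 and invariance, all these steps are strictly feasible and all these vectors lie in $\mathcal N$.

The coordinates $i\ge k$ of $v^k$ have a common value $\zeta_k$, where $\zeta_1=\sigma$ and $\zeta_{k+1}=\sigma g(\zeta_k)$. Since $g(1+2\tau)=1+O(\tau^2)$, we have $\sigma\le\zeta_k\le1+2\tau$ for small $\tau$.

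We claim that, for large $n_0$,

$$(v^{k+1}_k)^2\le1-a_k\qquad(1\le k\le N). \tag{12}$$

Assume this for all indices $l<k$. Then $v_l^{l+1}\le r_l$. In later steps, coordinate $l$ is mapped by $t\mapsto\sigma g(t)$. Lemma 2(i) therefore gives $v_l^{l+1+j}\ge g^{[j]}(r_l)$ for $1\le j\le k-1-l$. It follows that $f_0(v_l^k)\ge f_{k-1-l}(r_l)$ for every $l<k$. Hence

$$E_0(v^k;w)\ge(\nu-N)h(\sigma)^2+a_k-\rho'^2\ge a_k+\rho^2-\rho'^2-o(1).$$

By strict feasibility,

$$0<g(\zeta_k)^2-E_0(v^k;w)\le1-a_k-(\rho^2-\rho'^2)+o(1).$$

Multiplying by $\sigma^2=1+o(1)$ proves (12).

For $k=N$, (12) gives $(v_N^{N+1})^2\le\xi^2$. This contradicts $\mathcal N\subset(\xi,\infty)^n$. ∎

For $\omega>0$ we use the parameter of Ref. [13],

$$K=\max\left\{\max\frac{x^0s^0}{\omega},\ \max\frac{\omega}{x^0s^0}\right\}-1 .$$

Bounds of the following order are familiar from target following [2,11]. The contribution here is the leading constant.

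**Theorem 3** Let $\omega>0$, $\psi\in\mathcal K$ and $0<\rho<\rho(\psi)$. Take $\eta$ from Lemma 4, and put

$$\bar\nu=\max\{\nu(x^0s^0),\ \nu(\omega),\ \rho^2/\eta^2\},\qquad N=\max\Big\{1,\Big\lceil\frac{K\sqrt{\bar\nu}}{2\rho}\Big\rceil\Big\}.$$

Use the rule of $\psi$, with $w^k=\omega(1-k/N)$ for $k\le N$ and $w^k=\omega$ afterwards. Then Algorithm 1 stays strictly feasible and stops after at most

$$N+O\big(\log\log(3+\min\omega/\varepsilon)\big)$$

iterations. The implied constant depends only on $\psi$ and $\rho$.

**Proof** We have $|x_i^0s_i^0-\omega_i|\le K\min\{x_i^0s_i^0,\omega_i\}$. So corresponding entries of consecutive targets differ by a factor of at most $1+K/N$. For $\sigma=\sqrt{w^k/w^{k+1}}$, this gives

$$\|\sigma-e\|_\infty\le\frac K{2N}\le\frac{\rho}{\sqrt{\bar\nu}}\le\eta .$$

Since $e^T\omega(t)$ is affine in $t$ and $\min\omega(t)$ is concave, $\nu(w^k)\le\bar\nu$ for all $k$. Thus (9) holds at every change of target. Starting from $e\in\mathcal N(w^0)$, Lemmas 3 and 4 show that all steps are strictly feasible and that the scaled vector before step $k$ lies in $\mathcal N(w^k)$.

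Once the target equals $\omega$, let $S(v)=\sum_{j\ge0}E_j(v;\omega)$. Lemma 2(ii) gives $E_0\le S\le CE_0$. Summing (7) over $j$ yields

$$S(u)\le S(v)-\Big(1-\frac{F(t_0)}a\Big)E_0(v;\omega)\le S(v)-\gamma E_0(v;\omega).$$

So $S$ decreases geometrically from a value of at most $C$. Moreover, (8) and $\pi\ge e$ give

$$E_0(u;\omega)\le C\,E_0(v;\omega)^2,\qquad \|x^+s^+-\omega\|\le C(\min\omega)\,E_0(v;\omega).$$

After a bounded number of steps, the first inequality gives quadratic convergence. The second then gives the stated count. ∎

**Note 4** The admissibility statements in Theorems 1(ii) and 2(i) extend to two larger classes of problems.

For monotone wLCP, $\Delta x^T\Delta s\ge0$ turns the first equation in (5) into $\sum_i\pi_iz_i^2\le\sum_i\pi_iH_i^2$. Lemmas 3, 4 and 7 need only this inequality.

For semidefinite programming with Nesterov-Todd scaling and scalar target $\mu$, let $v$ be the vector of eigenvalues of the scaled iterate $V$, and take $\pi=e$. Put $G=g(V)$, whose eigenvalues are at least $1$, and let $Z$ be half the difference of the scaled directions. Then $\|Z\|_F=\|h(v)\|<1$ in the neighborhoods above, so $G\pm Z\succ0$. The matrix $X^+S^+/\mu$ is similar to $(G+Z)(G-Z)$.

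Bhatia and Kittaneh [14] proved that, for positive definite $P_1,P_2$, the $j$-th largest eigenvalue of $P_1P_2$ is at most the square of the $j$-th largest eigenvalue of $(P_1+P_2)/2$. Together with the trace identity, this shows that the eigenvalues of $X^+S^+/\mu$ have the form $g(v)^2-z^2$ with $\|z\|=\|h(v)\|$. This is (5), so the same proofs apply.

**Note 5** Theorems 1(i) and 2(ii) may use a different instance at each step, as Definition 1 allows. They exclude every invariant neighborhood, but they do not show that a run started at the center of one fixed instance fails.

For such runs, with equal weights, $\psi\in\mathcal K$ and large $n$, a fixed value of $\theta\sqrt n$ below $2\rho(\psi)$ is always safe. A fixed value above $2$ can fail at the first step, by Lemma 1. We do not determine the threshold between these values. Step lengths chosen after solving (2) are also outside Definition 1.

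## 4 Numerical Examples

The figures in this section are evaluations of (4) and (10), not runs of the algorithm. No proof above depends on them.

For the linear growth kernel, the numbers $q_j=-1/h(g^{[j]}(t))$ satisfy

$$q_0=\frac t{t-1},\qquad q_{j+1}=q_j^2-q_j+1,\qquad F(t)=\sum_{j\ge0}q_j^{-2}.$$

Taking $t=3/4$ gives

$$\rho(\psi)^2\ge\frac7{16}-\frac1{3^2}-\frac1{13^2}-\frac1{157^2}-\frac1{24493^2}-\cdots>0.566^2 .$$

Thus Theorem 3 applies to the direction of Ref. [13] with $N\le\max\{1,\lceil0.89K\sqrt{\bar\nu}\rceil\}$.

**Table 1** Limiting value $2\rho(\psi)$ of $\theta\sqrt n$ for equal weights

| Direction | $\psi'(t)$ | Maximizer in (4) | $2\rho(\psi)$ |
|---|---|---|---|
| Darvay, Papp and Takács [6] | $2t(t-1)/(2t-1)$ | 0.77 | 1.080 |
| Linear growth [13] | $2-2/t$ | 0.73 | 1.135 |
| Logarithmic [2] | $t-1/t$ | 0.68 | 1.227 |
| Darvay [5] | $2(t-1)$ | $1/2$ | $\sqrt2$ |

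**Table 2** The optimal update and two standard choices

| $n$ | $1/(2\sqrt n)$ [5] | $1/\sqrt{2n}$ [2] | $\theta_n$ |
|---|---|---|---|
| 20 | 0.112 | 0.158 | 0.275 |
| 100 | 0.050 | 0.071 | 0.132 |
| 500 | 0.022 | 0.032 | 0.061 |

- The standard parameters rank the logarithmic direction above Darvay's. The exact limits reverse this order.
- For large $n$, the linear growth kernel admits about 80% of the best possible update.
- The four limits differ far less than the published parameters do.

## 5 Conclusion

We have determined how large a barrier update can be supported by an invariant neighborhood of any shape. For equal weights, formula (4) gives the asymptotic answer for every kernel in $\mathcal K$, including the linear growth kernel. For equal weights and $n\ge7$, Darvay's direction is exactly optimal among all rules determined by the scaled products. For unequal weights, the iteration bounds hold with the ratio of total to least weight in place of $n$. It remains open how much more can be gained on a fixed instance by using the orthogonality between directions from different iterations.

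## References

[1] Karmarkar N. A new polynomial-time algorithm for linear programming[J]. *Combinatorica*, 1984, **4**: 373-395.

[2] Roos C, Terlaky T, Vial J-Ph. *Interior Point Methods for Linear Optimization*[M]. 2nd ed. New York: Springer, 2006.

[3] Peng J, Roos C, Terlaky T. Self-regular functions and new search directions for linear and semidefinite optimization[J]. *Math Program*, 2002, **93**: 129-171.

[4] Bai Y Q, El Ghami M, Roos C. A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization[J]. *SIAM J Optim*, 2004, **15**: 101-128.

[5] Darvay Z. New interior point algorithms in linear programming[J]. *Adv Model Optim*, 2003, **5**(1): 51-92.

[6] Darvay Z, Papp I M, Takács P R. Complexity analysis of a full-Newton step interior-point method for linear optimization[J]. *Period Math Hungar*, 2016, **73**: 27-42.

[7] Illés T, Rigó P R, Török R. Unified approach of interior-point algorithms for $P_*(\kappa)$-LCPs using a new class of algebraically equivalent transformations[J]. *J Optim Theory Appl*, 2024, **202**: 27-49.

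[8] de Klerk E, Glineur F, Taylor A B. Worst-case convergence analysis of inexact gradient and Newton methods through semidefinite programming performance estimation[J]. *SIAM J Optim*, 2020, **30**: 2053-2082.

[9] Hildebrand R. Optimal step length for the Newton method near the minimum of a self-concordant function[EB/OL]. arXiv:2003.08650, 2020.

[10] Potra F A. Weighted complementarity problems: A new paradigm for computing equilibria[J]. *SIAM J Optim*, 2012, **22**: 1634-1654.

[11] Jansen B, Roos C, Terlaky T, Vial J-Ph. Primal-dual target-following algorithms for linear programming[J]. *Ann Oper Res*, 1996, **62**: 197-231.

[12] Asadi S, Darvay Z, Lesaja G, *et al*. A full-Newton step interior-point method for monotone weighted linear complementarity problems[J]. *J Optim Theory Appl*, 2020, **186**: 864-878.

[13] Geng J, Zhang M W, Zhu D C. A full-Newton step feasible interior-point algorithm for the special weighted linear complementarity problems based on a kernel function[J]. *Wuhan Univ J of Nat Sci*, 2024, **29**(1): 29-37.

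[14] Bhatia R, Kittaneh F. On the singular values of a product of operators[J]. *SIAM J Matrix Anal Appl*, 1990, **11**: 272-277.
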